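# Uniform-in-Time Model Reduction of Stochastic Hybrid Systems under Local Minorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Roohi, West, Viswanathan and Dullerud reduce a stochastic hybrid system to a Markov chain on the cells of a partition, and bound the error for all time when the system is contractive. We replace contractivity by a local condition: the cells form $N$ blocks, and the transition laws from each block share a part of mass $\theta$. The blocks need not communicate. For the Mori–Zwanzig reduction that weights each cell by its long-run occupation law, we bound the total variation error uniformly in time, with constants depending only on $N$ and $\theta$. In discrete time and for fixed $\theta$, the error is $O(\sqrt{\kappa N})$ from every initial distribution, where $\kappa$ is the largest squared Hellinger distance between one-step laws from the same cell. No choice of weights improves this order in the worst case. In continuous time, the bound also involves a time step and a modulus of continuity of the solution at time zero. For uniformly elliptic systems with bounded jump rates, regular forced resets and a regular initial density, cells of diameter $\eta$ give error $O(\eta^{2/5})$, and $O(\eta)$ for the sampled system, however rare the mode switches are.

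## 1 Introduction

Stochastic hybrid systems describe processes in which a noisy continuous state interacts with discrete modes, as in engine control, power networks and gene regulation. Their temporal properties are often verified on a finite Markov chain obtained by partitioning the state space [2]. A specification with an unbounded horizon can be transferred from the chain to the system if the reduction error is bounded for all time.

Wang et al. [1] obtain such a bound by the Mori–Zwanzig method [3]. Their main theorem [1, Theorem 3.3] bounds the error of an observable $y$ by $\beta\Lambda_y/\alpha+\Delta_y$, where $\Lambda_y,\Delta_y$ are projection errors and $\alpha,\beta$ are contraction constants. Their discrete-time bound is likewise inversely proportional to a contraction gap. This is restrictive in safety analysis. A system that rarely fails forgets its initial mode slowly, and a system with two terminal outcomes never forgets it.

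In this paper we show that a local condition suffices. We assume that the cells can be grouped into $N$ blocks, on each of which the transition laws have a common part. A system that is contractive in total variation satisfies this with $N=1$, in a suitable time unit. The elliptic systems of Section 5 satisfy it with $N$ at most the number of modes. Under this assumption we bound the error for all time, with no dependence on a contraction rate or a spectral gap (Theorems 3.4 and 4.5). The bounds are useful when states in the same cell have nearly the same transition law. In discrete time we prove a matching lower bound (Theorem 4.6).

We change the reduction of [1] in two ways. We project a difference quotient of the semigroup instead of its unbounded generator. We also weight each cell by its long-run occupation law instead of the uniform law, as is done in Markov state models [9]. With uniform weights our theorems are false (Example 3.2).

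Earlier bounds for partition-based reductions accumulate one-step errors over the horizon [4, 5], or are computed along the solution of the reduced chain [6]. Time-uniform results are known under uniform ergodicity [7], qualitatively for a fixed ergodic limit [8], and in $L^2$ under spectral assumptions [9]. Stationary distributions admit gap-free perturbation bounds when the entrywise *relative* errors are small [12], which we do not assume. Van Roy [13] showed that invariant weights remove a horizon factor in aggregated value iteration.

The closest results are those of Legoll and Lelièvre [10] for diffusions and of Hilder and Sharma [11] for irreducible finite chains. They assume a logarithmic Sobolev inequality within each cluster and charge the error to entropy dissipation, an idea that we also use. Their time-uniform bounds contain the relative entropy of the initial law with respect to the invariant law. This quantity grows without bound as repairs become rarer than failures, and it is infinite when failure is permanent. Our main technical result, Lemma 4.4, bounds the total dissipation, measured in Hellinger distance, by a multiple of $N$ that involves neither law.

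The rest of the paper proceeds as follows. Section 2 formulates the problem. Section 3 gives the continuous-time result. Section 4 proves the discrete-time estimates on which it rests, and the lower bound. Section 5 treats elliptic systems with forced jumps, and Section 6 concludes.

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$. The norm $\|F\|$ of a signed measure is the total mass of $|F|$, and $F^\pm$ are its positive and negative parts. A kernel $T$ acts on measures by $TF=\int T(x,\cdot)\,F(dx)$ and on functions by its adjoint $T^*$.

For finite nonnegative measures, the Hellinger distance is given by $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. It is a metric and does not increase under Markov kernels. Its square is homogeneous and subadditive in $(F,G)$. For probability measures, $H^2$ is at most the relative entropy.

### 2.1 Stochastic Hybrid System

We use the model of [1]. There are $m$ modes $q$, each with a bounded open flow set $\mathbf A_q\subset\mathbb R^d$. The state space $\mathbb X$ is their disjoint union. In mode $q$,
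$$dx=f(q,x)\,dt+g(q,x)\,dB_t .$$
Spontaneous jumps occur at rate $r(q,x)$, and a jump is forced on $\partial\mathbf A_q$. The new state is drawn from a reset kernel $h$.

We assume that this defines a Markov process, with Fokker–Planck semigroup $S_t=e^{tL}$ and laws $F_t=S_tF_0$. In continuous time we always assume that
$$\Delta(u):=\sup_{0\le v\le u}\|F_v-F_0\|\to0\quad\text{as }u\to0 .$$
Thus $F_t$ is continuous in norm, as an $L^1$ solution of the Fokker–Planck equation is.

**Definition 2.1.** Let $0<\theta<1$. A Markov kernel $T$ is *$(N,\theta)$-minorized* if there are a measurable partition of $\mathbb X$ into *blocks* $B_1,\dots,B_N$ and probability measures $\nu_1,\dots,\nu_N$ such that
$$T(x,\cdot)\ge\theta\nu_i\qquad(x\in B_i).$$

If $\|S_t(F-G)\|\le\beta e^{-\alpha t}\|F-G\|$ for all distributions $F,G$, then some $S_t$ is $(1,\theta)$-minorized [14, Theorem 16.0.2]. For $N>1$, the definition allows several invariant distributions and arbitrarily slow convergence.

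**Example 2.2.** We add failures to the two intervals of [1, Example 2.1]. Let $dx=dt+dB_t$ on each of $(0,1)$, $(2,4)$ and $(5,6)$. A forced jump from either of the first two intervals lands uniformly in the other, and one from the third lands uniformly in the third. The system fails, jumping to the third mode, at any measurable rate bounded by $\epsilon\le1$. It is repaired at any such rate, possibly zero. It needs a time of order at least $1/\epsilon$ to forget its initial mode.

### 2.2 Metric Interval Temporal Logic

An *observable* is a signal $y(t)=\int\gamma\,dF_t$, normalized by $|\gamma|\le1$. Specifications are negation-free MITL formulas [15] with atoms $y\sim c$, where $\sim\,\in\{<,\le,\ge,>\}$, interpreted as in [1]. We need only their monotonicity: enlarging the set of times at which each atom holds preserves satisfaction.

## 3 Model Reduction of Continuous-time Hybrid Systems

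### 3.1 Reducing the Dynamics

Let $\mathbb S$ be a finite measurable partition of $\mathbb X$ into *cells*. Throughout, blocks are required to be unions of cells. Given a probability measure $\omega_s$ on each cell $s$, called its *weight*, define
$$(PF)_s=F(s),\qquad Rp=\sum_sp_s\omega_s,\qquad \Pi=RP .$$
Fix a distribution $\rho$ that charges every cell, such as normalized Lebesgue measure.

**Lemma 3.1.** *Suppose that some power of $T$ is $(N,\theta)$-minorized, and let $\pi_\epsilon=\epsilon\sum_{k\ge0}(1-\epsilon)^kT^k\rho$. Then the* occupation weights
$$\omega_s=\lim_{\epsilon\downarrow0}\pi_\epsilon(\cdot\mid s)$$
*exist in norm. If $T$ has a unique invariant distribution $\pi$ and $\pi(s)>0$, then $\omega_s=\pi(\cdot\mid s)$.*

*Proof.* A power of $T$ lies within $1-\theta$ of a finite-rank operator. Hence $T$ has essential spectral radius below $1$, and $\pi_\epsilon=\epsilon(I-(1-\epsilon)T)^{-1}\rho$ is meromorphic near $\epsilon=0$. Its restriction to $s$ is nonzero, so it has the form $\epsilon^a(\mu+O(\epsilon))$ with $\mu\ge0$ and $\mu\ne0$. The limit is $\mu/\|\mu\|$. Being bounded, $\pi_\epsilon$ itself converges, and its limit is invariant. ∎

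Choose an integer $\ell\ge1$ and put $\tau=1/\ell$ and $T=S_\tau$. With the occupation weights of $T$, the reduced chain is
$$A=P\,\frac{S_\tau-I}{\tau}\,R,\qquad p(t)=e^{tA}PF_0 . \tag{1}$$
Since $PTR$ is stochastic, $A$ is a rate matrix. It does not depend on $F_0$. We measure the size of the cells by
$$\kappa=\sup H^2\big(T(x,\cdot),T(x',\cdot)\big),\qquad \delta=\sup\|T(x,\cdot)-T(x',\cdot)\|, \tag{2}$$
where $x,x'$ range over pairs in a common cell. Note that $\kappa\le\delta$.

**Example 3.2.** Uniform weights do not suffice. Let states $2$ and $3$ be absorbing, and let state $1$ jump to them at rates $(1-\epsilon)\lambda$ and $\epsilon\lambda$. Take $\{1,2\}$ and $\{3\}$ as cells and as blocks. For large $\lambda$ and small $\epsilon$, we have $\theta=1/2$, and $\delta\le2(\epsilon+e^{-\lambda\tau})$ is arbitrarily small. The system started at $2$ stays there, but the uniformly weighted chain ends in $\{3\}$.

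### 3.2 Reducing MITL Formulas

As in [1], we take $\gamma$ to be constant on each cell, with value $\gamma_s$, and put $y'(t)=\sum_s\gamma_sp_s(t)$. Then
$$\Theta_y(t):=|y(t)-y'(t)|\le\|PF_t-p(t)\| .$$
For real $e$, let $\varphi^{e}$ be the formula $\varphi$ with every lower threshold raised by $e$ and every upper threshold lowered by $e$.

### 3.3 Reduction Error Estimation

The chain (1) takes steps of $PTR$ at the times of a Poisson process. Its error therefore comes from the cells and from this random clock. We start with the clock. The proofs in this subsection use Lemma 4.3 and Theorem 4.5, which do not depend on them. Put
$$\Gamma=80N^22^N/\theta^2 .$$
The estimate improves if $S_t$ is differentiable in operator norm for $t>0$ and, for some $D\ge1$,
$$\|S_t'\|\le D/t\qquad(0<t\le1). \tag{3}$$

**Lemma 3.3.** *Let $S_1$ be $(N,\theta)$-minorized, and let $U/\tau$ be Poisson with mean $t/\tau$. Then $\|\mathbb EF_U-F_t\|\le E_\tau$ for all $t\ge0$, where*
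$$E_\tau=5\Gamma\tau^{1/3}+2\Delta(\tau^{1/3}).$$
*Under (3), one may instead take $E_\tau=16D^2\Gamma\tau+3D\Delta(\tau)$.*

*Proof.* The variable $U$ has mean $t$ and variance $\tau t$. For any $u>0$,
$$\|F_U-F_t\|\le(1+|U-t|/u)\,\Delta(u).$$
With $u=\tau^{1/3}$, this settles $t\le\tau^{-1/3}$.

For larger $t$, Lemma 4.3 gives $\|F_U-F_t\|\le(1+|U-t|)\,2\Gamma/t$ when $U\ge t/2$. Chebyshev's inequality gives $\mathbb P(U<t/2)\le4\tau/t$. The error is thus at most
$$2\Gamma\big(1/t+\sqrt{\tau/t}\big)+8\tau/t\le5\Gamma\tau^{1/3}.$$

Now assume (3). Then $F''_{t+u}=S'_uF'_t$, and $\|F_t'\|$ is nonincreasing. Taylor's formula with step $1/(2D)$ and Lemma 4.3 give
$$\|F_t'\|\le2D\Gamma/t+\tfrac14\|F'_{t-1}\|\qquad(t>2).$$
Since $\|F_t'\|\le2D/t$ for $t\le2$, induction yields $\|F'_t\|\le4D\Gamma/t$ for all $t$. Hence $\|F''_t\|=\|S'_{1/2}F'_{t-1/2}\|\le16D^2\Gamma/t$ for $t\ge1$.

The average $\bar F_t=\tau^{-1}\int_0^\tau F_{t+u}\,du$ is within $\Delta(\tau)$ of $F_t$, and $\bar F''_t=S_t'(F_\tau-F_0)/\tau$. Using this identity for $t\le1$ and the preceding bound for $t\ge1$, we get
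$$\|\bar F''_t\|\le M/t,\qquad M=D\Delta(\tau)/\tau+16D^2\Gamma .$$
Consequently,
$$\|\bar F_u-\bar F_t-(u-t)\bar F'_t\|\le M\big(u\log(u/t)-u+t\big)\le M(u-t)^2/t .$$
Put $u=U$ and take expectations. The error is at most $M\tau+2\Delta(\tau)$. ∎

**Theorem 3.4.** *Let $S_1$ be $(N,\theta)$-minorized, with blocks that are unions of cells. Let $p(t)$ be the reduction (1) with occupation weights. Then, for all $t\ge0$,*
$$\Theta_y(t)\le\|PF_t-p(t)\|\le E+E_\tau,$$
*where $E_\tau$ is given by Lemma 3.3 and*
$$E=\min\left\{800\sqrt{\frac{\kappa\,\ell N}{\theta}\log\frac e\theta},\ \ \frac{4\,\delta\,\ell N2^N}{\theta^2}\right\}. \tag{4}$$

*Proof.* We have $p(t)=\mathbb E\,(PTR)^{U/\tau}PF_0=\mathbb E\,P(T\Pi)^{U/\tau}F_0$. Since $T^\ell=S_1$, Theorem 4.5 places this within $E$ of $P\,\mathbb EF_U$. Now apply Lemma 3.3. ∎

To reach a given accuracy, one first chooses $\tau$ and then refines the cells. The second step makes $E$ arbitrarily small whenever $x\mapsto S_\tau(x,\cdot)$ is uniformly continuous in norm. Monotonicity of the semantics gives the following consequence.

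**Corollary 3.5.** *In the setting of Theorem 3.4, let $e\ge E+E_\tau$. If the chain satisfies $\varphi^{e}$, then the system satisfies $\varphi$. If the chain violates $\varphi^{-e}$, then the system violates $\varphi$. One of these tests succeeds whenever the system satisfies $\varphi^{2e}$ or violates $\varphi^{-2e}$.*

## 4 Discrete Hybrid Systems

A discrete-time system is a Markov kernel $T$ on $\mathbb X$, with laws $F_k=T^kF_0$. Its reduction is $p(k)=(PTR)^kPF_0=P(T\Pi)^kF_0$. The quantities $\kappa$ and $\delta$ are given by (2).

### 4.1 Accumulation of the Error

We first bound the error by the accumulated discrepancy between $F_k$ and $\Pi F_k$. The Hellinger bound below is related to the contraction estimate of Ordentlich and Polyanskiy [16] and to Jayram's subadditivity inequality [17]. We prove it directly.

**Lemma 4.1.** *For any weights and any $k$,*
$$\|F_k-(T\Pi)^kF_0\|\le\min\Big\{\frac\delta2\sum_{l<k}\|F_l-\Pi F_l\|,\ \ 16\Big(\kappa\sum_{l<k}H^2(F_l,\Pi F_l)\Big)^{1/2}\Big\}.$$

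*Proof.* We have $T^k-(T\Pi)^k=\sum_{l<k}(T\Pi)^{k-1-l}T(I-\Pi)T^l$. On measures with zero mass in every cell, $T$ has norm at most $\delta/2$. This gives the first bound.

For the second, let $\mu,\mu'$ be distributions on one cell. Put $\bar\mu=(\mu+\mu')/2$ and $\xi=d(\mu-\mu')/d\bar\mu$. Then $\int\xi\,d\bar\mu=0$ and $\int\xi^2d\bar\mu\le4H^2(\mu,\mu')$. For bounded $w$ and $x,x'$ in the cell, Cauchy–Schwarz gives
$$(T^*w(x)-T^*w(x'))^2\le2\kappa\,\big(T^*(w^2)(x)+T^*(w^2)(x')\big).$$
Hence the $\bar\mu$-variance of $T^*w$ is at most $\kappa\int w^2\,dT(\mu+\mu')$. Pairing $T^*w$ with $\xi$, we obtain
$$\Big|\int w\,dT(\mu-\mu')\Big|\le2\sqrt\kappa\,H(\mu,\mu')\Big(\int w^2\,dT(\mu+\mu')\Big)^{1/2}. \tag{5}$$

Fix a measurable $u_k:\mathbb X\to[0,1]$. For $l<k$, define the cell-constant function $u_l(s)=\int u_{l+1}\,dT\omega_s$. To each pair $(l,s)$ attach
$$w=u_{l+1}-u_l(s),\qquad a=T\big(F_l(\cdot\mid s)\big),\qquad b=T\omega_s,$$
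so that $|w|\le1$ and $\int w\,db=0$. Let $\langle\cdot\rangle$ denote summation over $(l,s)$ with coefficients $F_l(s)$. Put
$$V_a=\Big\langle\int w^2da\Big\rangle,\quad V_b=\Big\langle\int w^2db\Big\rangle,\quad V=V_a+V_b,\quad z=2\Big(\kappa\sum_{l<k}H^2(F_l,\Pi F_l)\Big)^{1/2}.$$
Applying (5) to $w$ and to $w^2$, and then Cauchy–Schwarz, gives
$$\Big\langle\Big|\int w\,da\Big|\Big\rangle\le z\sqrt V,\qquad|V_a-V_b|\le z\sqrt V .$$
Telescoping $\int u_l^2\,dF_l$ gives $V_a\le1+2z\sqrt V$. Therefore $V\le2+5z\sqrt V$. Telescoping $\int u_l\,dF_l$ gives
$$\Big|\int u_k\,d\big(F_k-(T\Pi)^kF_0\big)\Big|\le z\sqrt V .$$
If $z\le1/4$, then $\sqrt V\le4$, so the left side is at most $4z$. If $z>1/4$, this bound is trivial. The norm is twice the supremum over $u_k$. ∎

### 4.2 Total Variation Estimates

In this subsection and the next, $T$ is $(N,\theta)$-minorized and has an invariant distribution $\pi$. Write
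$$\pi_i=\pi(B_i),\qquad\Pi_0F=\sum_iF(B_i)\,\pi(\cdot\mid B_i).$$
We consider only measures that vanish on the blocks with $\pi_i=0$, and we omit those blocks. Split $T$ as
$$TF=T^\circ F+\theta\sum_iF(B_i)\nu_i, \tag{6}$$
where $T^\circ$ is a nonnegative kernel of mass $1-\theta$. For a signed measure $\Phi$, let $d_i(\Phi)=\min\{\Phi^+(B_i),\Phi^-(B_i)\}$. By (6),
$$\|(T\Phi)^+\|\le(1-\theta)\|\Phi^+\|+\theta\sum_i\Phi(B_i)^+=\|\Phi^+\|-\theta\sum_id_i(\Phi). \tag{7}$$

For $\lambda\ge0$, define
$$e_k(\lambda)=\|(F_k-\lambda\pi)^+\|,\qquad\bar e_k(\lambda)=\sum_i(F_k(B_i)-\lambda\pi_i)^+ .$$
Their difference is $\sum_id_i(F_k-\lambda\pi)$. At $\lambda=F_k(B_i)/\pi_i$, the $i$th term is half the norm of $F_k-\Pi_0F_k$ on $B_i$. Together with (7), this gives
$$0\le\theta(e_k-\bar e_k)\le e_k-e_{k+1},\qquad\|F_k-\Pi_0F_k\|\le2N\sup_\lambda(e_k-\bar e_k). \tag{8}$$
The next proof follows the concentration curve of Lovász and Simonovits [18] at $2^N$ fixed points.

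**Lemma 4.2.** *We have*
$$\sum_k\sup_\lambda(e_k-e_{k+1})\le\frac{2^{N+1}}\theta,\qquad\sum_k\|F_k-\Pi_0F_k\|\le\frac{4N2^N}{\theta^2}.$$

*Proof.* For $I\subseteq[N]$, let $\pi_I=\sum_{i\in I}\pi_i$ and
$$a_k(I)=\inf_{\lambda\ge0}\big(e_k(\lambda)+\lambda\pi_I\big),\qquad c_k(\lambda)=\max_I\big(a_k(I)-\lambda\pi_I\big).$$
Then $\sum_{i\in I}F_k(B_i)\le a_k(I)\le1$ and $\bar e_k\le c_k\le e_k$. Each $a_k(I)$ is nonincreasing in $k$, and $a_k([N])=1$. So the numbers $z_k=\sup(c_k-c_{k+1})$ have sum at most $2^N-1$.

Let $u_k=\sup(e_k-c_k)$, so $u_0\le1$. By (8), $e_{k+1}\le(1-\theta)e_k+\theta c_k$, whence $u_{k+1}\le(1-\theta)u_k+z_k$. Thus $\sum u_k\le2^N/\theta$. The first claim follows from $e_k-e_{k+1}\le e_k-c_{k+1}\le u_k+z_k$. The second follows from (8). ∎

This also gives the time regularity used in Section 3.

**Lemma 4.3.** *If $S_1$ is $(N,\theta)$-minorized and $F_t=S_tF_0$ is continuous in norm, then $\|F_{t+u}-F_t\|\le\Gamma/t$ for $t>0$ and $0\le u\le1$.*

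*Proof.* Restart the process from $F_0$ at rate $\epsilon$. The new process is minorized with constant $e^{-\epsilon}\theta$. It has the invariant distribution $\epsilon\int_0^\infty e^{-\epsilon u}F_u\,du$, which charges every block ever charged by its laws. These laws are continuous in norm and tend to $F_t$ as $\epsilon\to0$. We may therefore assume that $S_t$ itself has such an invariant distribution $\pi$.

Define $e_t,\bar e_t$ for all real $t\ge0$. Then $e_t$ is nonincreasing in $t$, and (8) holds with $t$ in place of $k$. Let $b_k=\theta^{-1}\sup(e_k-e_{k+2})$. For $t\in[k,k+1]$, we get
$$\|F_t-\Pi_0F_t\|\le2Nb_k,\qquad|\bar e_t-\bar e_k|\le2b_k .$$

Write $\bar e_t(\lambda)=\sum_i\pi_i(x_i(t)-\lambda)^+$, where $x_i(t)=F_t(B_i)/\pi_i$. For $\lambda<0$ this expression equals $1-\lambda$, so the last bound holds for all real $\lambda$. Let $d$ be the distance from $x_i(t)$ to $\{x_1(k),\dots,x_N(k)\}$. The second difference with centre $x_i(t)$ and step $d$ is zero for $\bar e_k$ and at least $\pi_id$ for $\bar e_t$. Hence $\pi_id\le8b_k$.

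On $[k,k+1]$, the continuous function $x_i$ thus stays in a union of $N$ intervals of length $16b_k/\pi_i$. So $\pi_i|x_i(t)-x_i(k)|\le16Nb_k$, and $\|F_t-F_k\|\le20N^2b_k$.

The function $o(t)=\sup_{u\le1}\|F_{t+u}-F_t\|$ is nonincreasing. By Lemma 4.2, $\sum_{k\ge0}o(k)\le20N^2\cdot2^{N+2}/\theta^2=\Gamma$. Therefore $o(t)\le\Gamma/(\lfloor t\rfloor+1)$. ∎

### 4.3 The Hellinger Estimate

For a finite nonnegative measure $F$, let $J(F)=H^2(F,\Pi_0F)$. This functional is homogeneous and subadditive, and $J(F)\le2\|F\|$.

**Lemma 4.4.** *Suppose in addition that $\nu_i(B_j)>0$ for all $i,j$. Then, for every distribution $F_0$,*
$$\sum_{k\ge0}J(F_k)\le600\,\frac N\theta\log\frac e\theta .$$

*Proof.* We cut the trajectory into epochs. Within an epoch we compare the law first with the occupation measure of that epoch, and then compare this measure with $\pi$.

**Step 1: Epochs.** We use the splitting of Athreya–Ney and Nummelin [19]. According to (6), a step from $B_i$ is, with probability $\theta$, a *regeneration with label $i$*, in which the next state is drawn from $\nu_i$. Let $\mu_i=\sum_k(T^\circ)^k\nu_i$, which has mass $1/\theta$. Successive labels form a Markov chain with transition probabilities $Q(i,j)=\theta\mu_i(B_j)>0$. From (6) we get $\pi=\theta\sum_i\pi_i\mu_i$, so $(\pi_i)$ is positive and invariant for $Q$.

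Call $\lfloor\log_2\pi_i\rfloor$ the *class* of $i$. Let $U_j$ be the set of labels of higher class than $j$. The first regeneration opens the first epoch. An epoch opened by label $j$ ends at the next regeneration with label in $U_j$, which opens the next epoch.

Let $w_j$ be the probability that $j$ opens an epoch, and let $\sigma_j=\sum_{i\notin U_j}\pi_i/\pi_j$. Each class opens at most one epoch. A label $i$ that lies $a$ classes below $j$ has $\pi_i/\pi_j\le2^{1-a}$. Hence
$$\sum_jw_j\sigma_j\le4N. \tag{9}$$

Let $G^j_k$ be the law of the state $k$ steps into an epoch opened by $j$, restricted to the event that the epoch has not ended. Thus $G_0^j=\nu_j$. Decompose $F_k$ according to the label and starting time of the current epoch. The part before the first regeneration has mass $(1-\theta)^k$. Subadditivity gives
$$\sum_kJ(F_k)\le\frac2\theta+\sum_jw_j\sum_kJ(G^j_k). \tag{10}$$

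**Step 2: Comparison with the occupation measure.** Fix $j$ with $U_j\ne\emptyset$. Write $G_k=G_k^j$ and $M=M_j=\sum_kG_k$.

For $i\notin U_j$, let $n(i)$ be the expected number of visits to $i$ before $U_j$ by the label chain started at $j$, counting time zero. Put $n=n(j)$. Let $v(i)$ be the probability that the time-reversed label chain, started at $i$, hits $j$ before $U_j$. Reversing paths gives $n(i)=n\,v(i)\pi_i/\pi_j$. Since $M=\sum_{i\notin U_j}n(i)\mu_i$,
$$M\ll\pi,\qquad M\ge n\nu_j,\qquad\|M\|\le n\sigma_j/\theta . \tag{11}$$

For finite measures, let $K(G|M)=\int\log(dG/dM)\,dG$. This does not increase when a Markov kernel is applied to both arguments. Put
$$I_k=\sum_iG_k(B_i)\,K\big(G_k(\cdot\mid B_i)\,\big|\,M(\cdot\mid B_i)\big).$$
Perform one step in two stages. First, with probability $\theta$, replace the state by its block label. By the chain rule, this lowers $K(G_k|M)$ by exactly $\theta I_k$. Second, move a retained state by $T^\circ/(1-\theta)$, replace a label $i\notin U_j$ by a sample of $\nu_i$, and send the labels in $U_j$ to a cemetery.

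The image of $G_k$ is $G_{k+1}$ together with a mass $q_k$ at the cemetery. The image of $M$ is $M-\nu_j\le M$ together with mass $1$ there. Therefore
$$\theta I_k\le K(G_k|M)-K(G_{k+1}|M)-q_k\log q_k .$$
We sum over $k$, using three facts.

- By (11), $K(G_0|M)\le-\log n$.
- We have $K(G_k|M)\ge\|G_k\|\log(\|G_k\|/\|M\|)$, and the right side tends to $0$.
- The probability vector $(q_k)$ satisfies $\sum(k+1)q_k=\|M\|$. By comparison with the geometric law, its entropy is at most $\log(e\|M\|)$.

It follows that
$$\theta\sum_kI_k\le\log(e\|M\|/n)\le\log(e\sigma_j/\theta).$$
The length of the epoch has cancelled. Apply the triangle inequality for $H$ on each block, and bound $H^2$ by relative entropy. This yields
$$\sum_kJ(G_k^j)\le\frac2\theta\log\frac{e\sigma_j}\theta+2J(M_j). \tag{12}$$

If $U_j=\emptyset$, take $M_j=\pi$ instead. There is no cemetery, $K(G_k|\pi)\ge0$, and $\nu_j\le\pi/(\theta\pi_j)$ gives $K(G_0|\pi)\le\log(\sigma_j/\theta)$. So (12) holds with $J(M_j)=0$.

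**Step 3: Comparison of the occupation measure with $\pi$.** Again let $U_j\neq\emptyset$. For $V\subseteq[N]\setminus U_j$, let $\chi_j(V)$ be the probability that an epoch opened by $j$ contains a later regeneration with label in $V$. Write $M=M'+M''$, the occupation measures before and after the first such regeneration. Then
$$\theta\sum_{i\in V}M'(B_i)=\chi_j(V),\qquad M''\le\zeta+TM'',$$
where $\zeta\ge0$ has mass $\chi_j(V)$. Applying (7) to $M''-\lambda\pi$ gives $\theta\sum_id_i(M''-\lambda\pi)\le\chi_j(V)$. Adding $M'$ raises $d_i$ by at most $M'(B_i)$. Hence, for every $\lambda$,
$$\sum_{i\in V}d_i(M-\lambda\pi)\le2\chi_j(V)/\theta. \tag{13}$$

For $u\ge0$,
$$(\sqrt u-1)^2\le4\Big(\int_{1/2}^1(\lambda-u)^+d\lambda+\int_1^2(u-\lambda)^+d\lambda\Big).$$
Indeed, the bracket equals $3/8-u/2$ on $[0,\frac12]$, $(u-1)^2/2$ on $[\frac12,2]$, and $u-3/2$ on $[2,\infty)$. Let $\lambda_i=M(B_i)/\pi_i>0$. Substitute $u=\lambda_i^{-1}dM/d\pi$ and integrate over $B_i$. The contribution of $B_i$ to $J(M)$ is then at most
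$$\frac4{\lambda_i}\int_{\lambda_i/2}^{2\lambda_i}d_i(M-\lambda\pi)\,d\lambda .$$
By (13), if the numbers $\lambda_i$, $i\in V$, lie in one interval $(\Lambda/2,\Lambda]$, then these blocks together contribute at most $32\chi_j(V)/\theta$.

For $i\notin U_j\cup\{j\}$ we have $\theta M(B_i)=n(i)$, so $\lambda_i$ is proportional to $v(i)$. We therefore use the sets
$$V_{j,a}=\{i\notin U_j\cup\{j\}:\ 2^{-a-1}<v(i)\le2^{-a}\},\qquad a=0,1,\dots,$$
and the set $\{j\}$. The blocks in $U_j$ have total $M$-mass $1/\theta$, so they contribute at most $2/\theta$. Thus
$$\theta J(M_j)\le34+32\sum_a\chi_j(V_{j,a}). \tag{14}$$

**Step 4: Charging to first visits.** We claim that
$$\sum_{j:\,U_j\ne\emptyset}w_j\sum_a\chi_j(V_{j,a})\le8N. \tag{15}$$
Split $V_{j,a}=V'\cup V''$. Here $V'$ consists of the labels from which the forward label chain hits $j$ before $U_j$ with probability greater than $2^{-a/2}$.

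Start the label chain at $j$ and stop it at its last visit to $j$ before $U_j$. Any given closed path avoiding $U_j$ arises with probability $1/n$ times the product of its transition probabilities. The reversed path has the same probability under the reversed chain. So the probability of meeting $V'$ and then returning to $j$, all before $U_j$, is the same for both chains. It is at most $2^{-a}$ for the reversed chain and at least $2^{-a/2}\chi_j(V')$ for the forward chain. Hence $\chi_j(V')\le2^{-a/2}$.

Next, $w_j\chi_j(V'')$ is the probability that $j$ opens an epoch and that this epoch meets $V''$. No label of $U_j$ occurs before such an epoch. If $V''$ was met earlier, the label chain therefore went from its first visit to $V''$ to $j$ while avoiding $U_j$. This has probability at most $2^{-a/2}$. Otherwise, the epoch contains the first occurrence of some label of $V_{j,a}$.

Each label has at most one first occurrence, and that occurrence determines at most one pair $(j,a)$. So the left side of (15) is at most $N+2N\sum_a2^{-a/2}\le8N$.

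Combining (9), (10), (12), (14) and (15), and using $\log\sigma_j\le\sigma_j$, we obtain
$$\theta\sum_kJ(F_k)\le2+2N\log(e/\theta)+8N+2(34+256)N\le600N\log(e/\theta).\qquad∎$$

### 4.4 Reduction Error Estimation

We now drop the assumptions on $\pi$ and on the numbers $\nu_i(B_j)$.

**Theorem 4.5.** *Let $T$ be a Markov kernel such that $T^\ell$ is $(N,\theta)$-minorized, with blocks that are unions of cells. With the occupation weights, and with $E$ given by (4),*
$$\|PF_k-p(k)\|\le\|F_k-(T\Pi)^kF_0\|\le E$$
*for every initial distribution $F_0$ and every $k\ge0$.*

*Proof.* Replace $T$ by $T_\epsilon(x,\cdot)=(1-\epsilon)T(x,\cdot)+\epsilon\rho$. This does not increase $\kappa$ or $\delta$, and the measure $\pi_\epsilon$ of Lemma 3.1 is invariant. For $x\in B_i$,
$$T_\epsilon^\ell(x,\cdot)\ge(1-\epsilon)^\ell\theta\nu_i+\epsilon\rho .$$
Thus Lemmas 4.2 and 4.4 apply to $T_\epsilon^\ell$, with a minorization constant tending to $\theta$. Apply them to each of the $\ell$ residue classes of time.

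Use the weights $\pi_\epsilon(\cdot\mid s)$. Then $\Pi\Pi_0=\Pi_0$, so
$$H(F,\Pi F)\le H(F,\Pi_0F)+H(\Pi\Pi_0F,\Pi F)\le2H(F,\Pi_0F).$$
The same argument gives $\|F-\Pi F\|\le2\|F-\Pi_0F\|$. Lemma 4.1 now yields both bounds for $T_\epsilon$, since $16\sqrt{4\cdot600}<800$. Fix $k$, let $\epsilon\to0$, and use Lemma 3.1. ∎

For fixed $\theta$ and $\ell=1$, the error is $O(\min\{1,\sqrt{\kappa N}\})$. No choice of weights does better in the worst case.

**Theorem 4.6.** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$ and $0<b\le1/4$, there is a finite $(2n+2,1/3)$-minorized system, with an initial state and with cells satisfying $\kappa\le5b^2$ and $\delta\le5b$, such that every choice of weights gives*
$$\sup_k\|PF_k-p(k)\|\ge c\min\{1,b\sqrt n\}.$$

*Proof.* The states are $j^+,j^-,j^\circ$ for $j\in[n]$, a home state $(n+1)^+$, and an absorbing state $z$. The cells, which are also the blocks, are the pairs $\{j^+,j^-\}$ and the remaining singletons. Let $\epsilon$ be small in terms of $n$ and $b$. The transitions are as follows.

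- From $j^\pm$, go to $j^\circ$ with probability $\frac12\mp b$, and otherwise to $(j+1)^+$. From $j^+$ only, this move is replaced with probability $\epsilon^j$ by a jump to $z$.
- From $j^\circ$, go to $(j+1)^+$.
- From home, go to $j^-$ with probability $\epsilon^{n+1-j}$ for each $j$, and otherwise stay.

The stated values of $\theta,\kappa,\delta$ hold for small $\epsilon$. Start at $1^+$.

Suppose first that some $j^+$ has weight greater than $1/4$, and let $k=\lceil\epsilon^{-n-3/2}\rceil$. After entering at $i^-$, the system can be absorbed during that excursion only from states $l^+$ with $l>i$. So it is absorbed by time $k$ with probability at most $n\epsilon+kn^2\epsilon^{n+2}$, which tends to $0$ with $\epsilon$. From any state, the reduced chain is absorbed within $2n+2$ steps with probability at least $\epsilon^{n+1}/4$. Its probability of absorption by time $k$ therefore tends to $1$, uniformly in the weights.

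Suppose instead that every $j^+$ has weight at most $1/4$. Up to time $2n$, the rare transitions have total probability $O(n\epsilon)$ and can be neglected. The system arrives home at time $n+\mathrm{Bin}(n,\frac12-b)$. The arrival time of the reduced chain stochastically dominates $n+\mathrm{Bin}(n,\frac12+\frac b2)$.

These binomial laws have a monotone likelihood ratio. The largest gap between their distribution functions is therefore their total variation distance, which is of order $\min\{1,b\sqrt n\}$. Up to $O(n\epsilon)$, the probabilities of being at home differ by at least this gap at some time $k\le2n$. ∎

## 5 Case Study

We now check the hypotheses for elliptic hybrid systems. Fix connected flow sets with $C^2$ boundaries, and fix Lipschitz $f,g$ with $gg^{\mathsf T}$ uniformly positive definite. Fix $K\ge1$. The *core* is the set of states at distance at least $1/K$ from the boundary, and we assume that it contains a ball in every mode.

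Call $(r,h)$ *admissible* if the following hold.

1. The rate $r$ is measurable and $0\le r\le K$.
2. Every forced jump lands in the core with probability at least $1/2$.
3. For every measurable $|u|\le1$, the restriction of $h^*u$ to each $\partial\mathbf A_q$ extends to $\overline{\mathbf A}_q$ with $C^2$ norm at most $K$.

Spontaneous resets are arbitrary, and no mode needs to be reachable from any other. Conditions 1 and 2 exclude accumulation of jumps. Constants in this section depend only on $K$ and the fixed flows.

Holomorphy for diffusions with jumps from the boundary is due to Arendt, Kunkel and Kunze [20]. We need a version that is uniform in $(r,h)$.

**Lemma 5.1.** *There are constants $C,D,\theta,\eta_0>0$ such that every admissible system satisfies (3) and*
$$\|S_t(x,\cdot)-S_t(x',\cdot)\|\le C|x-x'|/\sqrt t \tag{16}$$
*for $0<t\le1$ and $x,x'$ in one mode. If each cell lies in one mode and has diameter at most $\eta_0$, then $S_1$ is $(N,\theta)$-minorized with $N\le m$ blocks that are unions of cells.*

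*Proof.* Let $\mathcal L$ be the backward generator of the diffusion without jumps, and let $\sigma$ be its exit time. Let $G_\lambda$ be its Dirichlet resolvent, and put $W_\lambda b(x)=\mathbb E_x[e^{-\lambda\sigma}b(x_\sigma)]$. Stewart's estimate [21, Section 3.1] states that, for $\operatorname{Re}\lambda$ large and $\psi$ bounded and measurable,
$$|\lambda|\,\|G_\lambda\psi\|_\infty+|\lambda|^{1/2}\|\nabla G_\lambda\psi\|_\infty\le K_0\|\psi\|_\infty .$$
Choose $\lambda_1\ge\max\{1,20KK_0\}$ so that this holds for $\operatorname{Re}\lambda\ge\lambda_1$ and so that $\mathbb E_xe^{-\lambda_1\sigma}\le1/2$ on the core.

For such $\lambda$, let $u=\mathcal R_\lambda\psi:=\int_0^\infty e^{-\lambda t}S_t^*\psi\,dt$. Conditioning on the first jump and using the resolvent identity for killing at rate $r$ gives
$$u=v+W_\lambda b,\qquad v=G_\lambda\big(\psi+r(h^*u-u)\big),\qquad b=h^*u|_{\partial\mathbb X}.$$
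By condition 2, $\|b\|_\infty\le\|v\|_\infty+\frac34\|b\|_\infty$. Hence
$$\|u\|_\infty\le5\|v\|_\infty\le5K_0\big(\|\psi\|_\infty+2K\|u\|_\infty\big)/|\lambda|,$$
and so $\|\mathcal R_\lambda\|\le10K_0/|\lambda|$. If $\tilde b$ is the extension from condition 3, Dynkin's formula gives $W_\lambda b=\tilde b+G_\lambda(\mathcal L-\lambda)\tilde b$. It follows that
$$\|\nabla\mathcal R_\lambda\psi\|_\infty\le C|\lambda|^{-1/2}\|\psi\|_\infty. \tag{17}$$

The resolvent equation and a Neumann series extend $\mathcal R_\lambda$ to a sector with vertex $\lambda_1$ and opening greater than $\pi$, with norm at most $C/|\lambda-\lambda_1|$. By contour inversion [22, Theorem 2.6.1], $\mathcal R_\lambda$ is the Laplace transform of a holomorphic operator function whose derivative has norm at most $D/t$ on $(0,1]$. On bounded continuous functions this operator function equals $S_t^*$, by right continuity of paths and uniqueness of Laplace transforms. Such functions determine the norm of a measure, so (3) follows.

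Integration by parts gives $S_t^*\psi=\mathcal R_\lambda(\lambda S_t^*\psi-(S_t')^*\psi)$. Taking $\lambda=\lambda_1/t$ in (17) bounds the gradient of $S_t^*\psi$ by $C\|\psi\|_\infty/\sqrt t$. In a bounded connected $C^2$ domain, path distance is comparable to Euclidean distance. This proves (16).

Finally, let $\nu_q$ be uniform on the core of mode $q$. The killed diffusion has a positive continuous transition density, and $r\le K$. So there is $c>0$ with $S_t(x,\cdot)\ge c\nu_q$ for $x$ in that core and $t\in[\frac14,\frac12]$. By ellipticity and condition 2, we may decrease $c$ so that, from any state, the first jump is forced, occurs before time $1/4$ and lands in the core with probability at least $c$.

Thus $S_{1/2}(x,\cdot)$ gives mass at least $c^2/m$ to the core of some mode $q$. If $\eta_0$ is small, (16) shows that this mass is at least $c^2/(2m)$ throughout the cell of $x$. On that cell, $S_1(x,\cdot)\ge c^3\nu_q/(2m)$. Group the cells by $q$. ∎

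Let $S^\circ_u$ be the semigroup of the killed diffusion. Since $F_u\ge e^{-Ku}S^\circ_uF_0$,
$$\Delta(u)\le\Delta^\circ(u):=2\sup_{v\le u}\|F_0-e^{-Kv}S^\circ_vF_0\| .$$
This function does not depend on $(r,h)$. It tends to zero for every initial density, and it is $O(u)$ if the density lies in the $L^1$ domain of the generator of $S^\circ$.

**Theorem 5.2.** *Let each cell lie in one mode and have diameter at most $\eta\le\min\{1,\eta_0\}$. There is a constant $C$, the same for all admissible $(r,h)$, such that the reductions with occupation weights satisfy the following.*

*(a) For every initial density, the chain (1) with $\ell=\lceil\eta^{-2/5}\rceil$ satisfies*
$$\sup_{t\ge0}\|PF_t-p(t)\|\le C\big(\eta^{2/5}+\Delta^\circ(\eta^{2/5})\big).$$

*(b) For every initial distribution, the reduction of the sampled system $T=S_1$ satisfies*
$$\sup_{k\ge0}\|PF_k-p(k)\|\le C\eta .$$

*Proof.* For (a), inequality (16) gives $\delta\ell\le C\eta\,\ell^{3/2}$. Apply Theorem 3.4 under (3). For (b), apply Theorem 4.5 with $\ell=1$ and $\delta\le C\eta$. ∎

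**Example 5.3.** The systems of Example 2.2 are admissible with $K=4$. Hence one partition achieves a prescribed accuracy for all time and for all the failure and repair rates allowed there, including permanent failure.

## 6 Conclusion

We have bounded the Mori–Zwanzig reduction error for all time under local minorization, without contractivity or irreducibility. In discrete time, the order $\sqrt{\kappa N}$ is optimal among reductions of the form $PTR$. Our results take the occupation weights as given and do not bound the cost of estimating them. We also do not claim that the factors $2^N$ or the continuous-time exponents are optimal.
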